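# Entrywise Eigenvector Computation with Θ(log log n) Matrix–Vector Products

Claude

*Autonomous unpublished manuscript*

## Abstract

Many uses of eigenvectors need accuracy only entry by entry. Charisopoulos, Benson and Damle bounded the $\ell_{2\to\infty}$ error of subspace iteration in terms of the coherence of the leading eigenvectors, under a technical assumption on the trailing ones. Their bound requires order $\log n$ iterations on some $n\times n$ matrices, even at constant accuracy, and this many products are necessary for all standard randomly started eigensolvers. We replace the final normalization of subspace iteration by a short Lanczos run from a few pivot coordinates. The resulting bound needs neither the assumption nor incoherence. For fixed rank and relative gap, and given the location of the gap, entrywise accuracy $\eta$ costs $O(\log\log n+\log(1/\eta))$ matrix–vector products on every symmetric matrix. We prove a matching lower bound for all adaptive randomized algorithms. We also show that the cost returns to $\Omega(\log n)$ if the location of the gap is withheld.

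## 1 Introduction & Background

Ranking the nodes of a network and assigning points to clusters both read a matrix of eigenvectors one row at a time. The natural error measure is then the largest row error, or $\ell_{2\to\infty}$ norm, for which there is an extensive perturbation theory [2, 3]. For large matrices it is equally important to know how many multiplications this kind of accuracy costs.

Charisopoulos, Benson and Damle [1] studied this question for subspace iteration. Let $A=V\Lambda V^\top+V_\perp\Lambda_\perp V_\perp^\top$, where $V$ holds the $r$ leading eigenvectors, and let $\mu=\sqrt{n/r}\,\|V\|_{2\to\infty}$ be the coherence of $V$. They assume that

$$\|V_\perp\Lambda_\perp^tV_\perp^\top\|_\infty\le C\lambda_{r+1}^t\|V_\perp V_\perp^\top\|_\infty\quad\text{for all }t.\tag{1}$$

With $d_0=\|V_\perp^\top Q_0\|_2$, their main result for the iterates $Q_t$ is

$$\operatorname{dist}_{2\to\infty}(Q_t,V)\le\Big(\frac{\lambda_{r+1}}{\lambda_r}\Big)^t\left[\mu\sqrt{\frac{2r}{n}}\frac{d_0}{\sqrt{1-d_0^2}}+\frac{C(1+\mu\sqrt r)}{\sqrt{1-d_0^2}}\operatorname{dist}_{2\to\infty}(Q_0,V)\right].\tag{2}$$

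They suggest that (1) may be removable, although it cannot simply be deleted from (2) (Appendix C.1).

For Gaussian starts, concentration can take the place of (1), as in the entrywise analyses of Hardt and Price [4] and Zhang and Tang [5]. Zhao [6] recently found the exact asymptotics of individual entries of the iterates in the eigenbasis. All of these works concern the orthonormalized iterate, which has a second limitation. The matrix $\operatorname{diag}(1,\frac12,\dots,\frac12)$ satisfies (1) with $C=1$, yet from a random start the first entry of $Q_t$ is typically $O(2^t/\sqrt n)$. Constant accuracy therefore takes order $\log n$ steps. For $\ell_2$ accuracy, Simchowitz, El Alaoui and Recht [7] proved that no algorithm avoids this logarithm.

We show that the dimension dependence of entrywise accuracy is exponentially smaller, and we determine it. A pivoted form of subspace iteration satisfies a deterministic bound that involves neither (1) nor $\mu$ (Proposition 1). From a Gaussian start, its iteration count depends on $n$ only through an additive $\log\log n$ term (Corollary 2). No algorithm can remove that term (Proposition 2). The method uses the coordinate basis and the location of the spectral gap, and both are necessary (Proposition 3).

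Several ingredients come from earlier work. Lu and Steinerberger [8] locate strongly localized eigenvectors from the large entries of random power iterates. Hajłasz, Musco, Weare and Webber [9] obtain dimension-independent convergence when a good sparse starting vector is supplied. We select rows by volume as in [10, 11], and the use of pivoted columns of a spectral projector is due to Damle, Lin and Ying [12]. A $\Theta(\log\log n)$ law is also known for adaptive 1-sparse recovery [13, 14]. That lower bound relies on each measurement being one number, whereas a product returns $n$ numbers. Ours combines the Gaussian conditioning of [7] with a tree construction, in the spirit of covering arguments in distributed computing [15], and the switching method [16].

### 1.1 Notation

We write $\|X\|_{2\to\infty}$ and $\|X\|_\infty$ for the largest $\ell_2$ and $\ell_1$ norm of a row of $X$. The rows indexed by a set $J$ form $X_J$, the $r$th largest singular value is $\sigma_r(X)$, and $X^\dagger$ is the pseudoinverse. The Chebyshev polynomial of degree $t$ is $T_t$. Logarithms are natural and arithmetic is exact.

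**Subspace distances.** For any $Z\in\mathbb R^{n\times r}$, we set

$$\operatorname{dist}_{2\to\infty}(Z,V)=\min_{O}\|Z-VO\|_{2\to\infty},$$

where $O$ ranges over orthogonal $r\times r$ matrices. We write $P=VV^\top$ and $P_\perp=I-P$.

## 2 Convergence of pivoted subspace iteration

Let $A$ be symmetric with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. We assume nothing about its eigenvectors or about $\lambda_1/\lambda_r$.

**Assumption 1.** Numbers $0<\beta<\alpha$ are given such that $\lambda_r\ge\alpha$ and $|\lambda_j|\le\beta$ for $j>r$.

We abbreviate

$$\gamma=\frac\beta\alpha,\qquad\Delta=1-\gamma,\qquad\theta=\sqrt{\alpha\beta},\qquad\rho=\gamma^{-1/4}+\sqrt{\gamma^{-1/2}-1}\ \ge\ 1+\sqrt{\Delta/2}.$$

**Definition 1 (Pivot set).** For a set $J$ of rows of $Y$, let $\operatorname{vol}(J)=\det(Y_JY_J^\top)^{1/2}$. A set of $r$ rows is a *pivot set* if its volume is positive and no exchange of one row more than doubles it.

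---

**Algorithm 1: Pivoted subspace iteration**

**Input:** $A$, $r$, $\theta$, an initial guess $Q_0\in\mathbb R^{n\times b}$ with $b\ge r$, a polynomial $p$ of degree $t$, and a depth $s\ge2r$.

1. Compute $Y=p(A)Q_0$.
2. Find a pivot set $J$ of $Y$ and put $M=Y(Y_J)^\dagger$.
3. Apply Rayleigh–Ritz to $A$ on $\mathcal K=\operatorname{span}\{A^le_j:j\in J,\ 0\le l\le s\}$. Let $U\in\mathbb R^{n\times r}$ hold the orthonormal Ritz vectors with Ritz value above $\theta$, padded with zero columns.
4. Return $Z=MU_J$.

---

By interlacing, at most $r$ Ritz values exceed $\theta$. The algorithm performs $t+s+1$ block multiplications, or $bt+r(s+1)$ matrix–vector products. With $p(x)=x^t$, step 1 is ordinary subspace iteration.

The unwanted part of $Y$ can be negligible in every row while its $n$ rows together still dominate the column norms. Orthonormalizing at that stage gives the wrong scale. Algorithm 1 uses $Y$ only to express every row of $V$ through $r$ pivot rows, and it measures those rows directly.

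**Proposition 1.** *Suppose Assumption 1 holds and $V^\top Y$ has rank $r$. Then*

$$\operatorname{dist}_{2\to\infty}(Z,V)\le(4r+3)\,\tau+6r\,\varepsilon_s,\tag{3}$$

*where*

$$\tau=\frac{\|P_\perp Y\|_{2\to\infty}}{\sigma_r(V^\top Y)},\qquad\varepsilon_s=\Big(\frac8\Delta\Big)^{2r+1}\rho^{\,2r-s}.$$

To compare with (2), take $p(x)=x^t$ and an orthonormal $Q_0$ with $b=r$. Then $P_\perp Y=V_\perp\Lambda_\perp^tV_\perp^\top(Q_0-VO)$ for every $O$, and $\sigma_r(V^\top Y)\ge\lambda_r^t\sqrt{1-d_0^2}$. Since $\|P_\perp\|_\infty\le1+\mu\sqrt r$, condition (1) bounds $\tau$ by the second summand of (2). At the price of a factor $O(r)$, the first summand is thus replaced by $\varepsilon_s$, which depends on none of $n$, $\mu$ and $Q_0$.

For a random start, $\tau$ is small without (1). Define

$$\gamma_p=\frac{\max_{j>r}|p(\lambda_j)|}{\min_{j\le r}|p(\lambda_j)|}.$$

This is at most $\gamma^t$ for $p(x)=x^t$. For $p(x)=T_t(x/\beta)$ it is at most $1/T_t(1/\gamma)\le2\rho^{-t}$.

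**Corollary 1.** *Suppose Assumption 1 holds and $Q_0$ has independent standard normal entries. Let $\delta\in(0,1)$ and $u=\sqrt{2\log(2n/\delta)}$. With probability at least $1-\delta$, (3) holds with*

$$\tau\le\begin{cases}5\delta^{-1}\sqrt r\,(\sqrt r+u)\,\gamma_p&\text{if }b=r,\\[2pt]3\gamma_p&\text{if }b\ge4(\sqrt r+u)^2.\end{cases}$$

For $r=1$ and a random start, the right side of (2) is typically of order $\mu(\mu+\sqrt{\log n})\,\gamma^t$ when $C$ is bounded and $\gamma=\lambda_2/\lambda_1$. Here $\mu$ may be as large as $\sqrt n$. Corollary 1 gives $\sqrt{\log n}\,\gamma^t+\varepsilon_s$, up to a constant, for every matrix.

## 3 Stopping criteria and their optimality

Since $\log\rho\ge\sqrt\Delta/2$, making each term of (3) at most $\eta/2$ gives an a priori stopping rule.

**Corollary 2.** *Under Assumption 1, use a Gaussian start with $b=r$ and $p(x)=T_t(x/\beta)$. For $\eta,\delta\in(0,1)$, Algorithm 1 achieves $\operatorname{dist}_{2\to\infty}(Z,V)\le\eta$ with probability at least $1-\delta$ after*

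$$O\!\left(\frac{\log\log n+\log\frac1{\eta\delta}+r\log\frac2\Delta}{\sqrt\Delta}\right)$$

*block multiplications. With a block size $b=O(r+\log(n/\delta))$, the count becomes $O(\Delta^{-1/2}[\log\frac1\eta+r\log\frac2\Delta])$, independent of $n$.*

We next ask whether another method could stop sooner. An *algorithm* may now choose vectors $x_1,\dots,x_k$ adaptively and at random, receive the exact products $Ax_t$, and compute without restriction. Let $\mathcal M_{n,r}(\gamma)$ be the set of symmetric $n\times n$ matrices satisfying Assumption 1 with $\alpha=1$ and $\beta=\gamma$. An algorithm is *$\eta$-accurate* on a class if, for each matrix in the class, its output satisfies $\operatorname{dist}_{2\to\infty}(Z,V)\le\eta$ with probability at least $2/3$.

**Proposition 2.** *There is an absolute constant $c>0$ with the following property. For $n\ge16$, $\gamma\in(0,1)$ and $\eta\in(0,\frac14]$, every $\eta$-accurate algorithm on $\mathcal M_{n,1}(\gamma)$ that uses at most $k$ products satisfies*

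$$\Big(\frac{43}\gamma\Big)^{2k}\ge c\,\max\left\{\frac{\log n}{\log\log n},\ \min\{n,\eta^{-2}\}\right\}.\tag{4}$$

The first term is the new part. The hard instance hides one coordinate with eigenvalue $1$ among many $d$-regular trees with edge weights $1/d$. A tree has norm at most $2/\sqrt d$, but it reproduces a vector wherever that vector is locally constant. Its root can therefore imitate the hidden coordinate for $k$ rounds, with a probability that is doubly exponentially small in $k$. Such impostors remain plentiful until $k$ is of order $\log\log n$.

**Corollary 3.** *Fix $r\ge1$ and $\gamma\in(0,1)$. As $n\to\infty$, uniformly for $1/n\le\eta\le1/12$, the least number of products used by an $\eta$-accurate algorithm on $\mathcal M_{n,r}(\gamma)$ is*

$$\Theta\big(\log\log n+\log(1/\eta)\big).$$

For $r=1$ and fixed $\eta$, the coefficient of $\log\log n$ lies between $\frac1{2\log(43/\gamma)}$ and $\frac1{2\log(1/\gamma)}$. The ratio of these tends to one as $\gamma\to0$.

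Both departures from ordinary subspace iteration are needed. Call an algorithm *basis-independent* if it returns a unit vector and, for every orthogonal $O$, its output on $OAO^\top$ is distributed as $O$ times its output on $A$, up to sign. The power method, randomized SVD and block Lanczos with Gaussian starts are examples.

**Proposition 3.** *Fix $\gamma\in(0,1)$. Each of the following needs $\Omega(\log n)$ products:*

1. *a basis-independent algorithm that is $\frac14$-accurate on $\mathcal M_{n,1}(\gamma)$;*
2. *any algorithm that is $\frac14$-accurate on all positive multiples of matrices in $\mathcal M_{n,1}(\gamma)$, so that it knows the relative gap but not its location.*

**Practical issues.** A pivot set can be found by row exchanges, as in strong rank-revealing QR [10], without access to $A$. For $p(x)=x^t$, the threshold $\theta$ only determines how many Ritz vectors are kept. If it is unknown, the same products give $r+1$ candidates, one of which satisfies (3). The columns of $Z$ need not be orthonormal. Appendix C.2 produces an orthonormal output with the same order of iteration count.

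## 4 Applications

In the following consequences, the rank and relative gap are fixed and the success probability is constant.

**Eigenvector centrality.** Let $v\ge0$ be the unit leading eigenvector of an adjacency matrix. Suppose its $q$th and $(q+1)$st largest entries differ by more than $2\eta$. Sorting the entries of $|Z|$ then identifies the $q$ most central nodes exactly, after $O(\log\log n+\log(1/\eta))$ products.

**Spectral clustering.** The same number of products gives every pairwise distance in the spectral embedding to within $2\eta$. This holds whatever the coherence, which is large when the embedding contains small clusters.

**Localized eigenvectors in the $\ell_2$ norm.** Let $r=1$ and $J=\{j\}$, and suppose $\|v\|_\infty\ge h$. If $\tau\le h/14$, then (6) below and Lemma A.1 give $|v_j|\ge h/4$. If also $\varepsilon_s<h/12$, Lemma A.3 gives $\sin\angle(U,v)\le12\varepsilon_s/h$. Hence $O(\log\log n+\log\frac1{\eta h})$ products give $\ell_2$ accuracy $\eta$. A single entry of constant size, at an unknown position, is enough to escape the $\Omega(\log n)$ bound of [7].

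## 5 Conclusions

Once the spectral gap has been located, the dimension dependence of entrywise eigenvector computation is exactly of order $\log\log n$, with no hypothesis on the eigenvectors. The bounds match for each fixed rank and relative gap. We have not determined the optimal joint dependence on $r$ and $\Delta$, and we have not studied finite precision or run experiments.

## A Auxiliary results

A GOE matrix is symmetric, with independent centered normal entries on and above the diagonal, of variance $2$ and $1$ respectively. We use three published facts.

- **(F1)** [17] For standard Gaussian $g\in\mathbb R^b$ and $G\in\mathbb R^{r\times b}$ with $b\ge r$, each of the events $\|g\|_2>\sqrt b+u$ and $\sigma_r(G)<\sqrt b-\sqrt r-u$ has probability at most $e^{-u^2/2}$. An $m\times m$ GOE matrix has norm above $3\sqrt m$ with probability at most $2e^{-m/4}$.
- **(F2)** [18] For standard Gaussian $G\in\mathbb R^{r\times r}$, $\Pr(\|G^{-1}\|_2\ge x)\le2.35\sqrt r/x$.
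- **(F3)** [19, Theorem 8.2] Suppose a function is analytic and bounded by $B$ inside the ellipse with foci $\pm1$ and semiaxes summing to $\rho>1$. Its Chebyshev truncation of degree $j$ has error at most $2B\rho^{-j}/(\rho-1)$ on $[-1,1]$.

**Lemma A.1.** *Let $J$ be a pivot set of $Y$ and $M=Y(Y_J)^\dagger$. All entries of $M$ lie in $[-2,2]$. If $Y-N$ has rank at most $r$, then $\|Y-MY_J\|_{2\to\infty}\le2(r+1)\|N\|_{2\to\infty}$.*

*Proof.* Both claims are immediate for rows in $J$, so let $j\notin J$. Row $j$ of $MY_J$ is the projection of $Y_j$ onto the row space of $Y_J$. Projection does not increase volume, so exchanging $l\in J$ for $j$ gives volume at least $|M_{jl}|\operatorname{vol}(J)$. Hence $|M_{jl}|\le2$.

Let $J'=J\cup\{j\}$. For $l\in J'$, let $h_l$ be the distance from $Y_l$ to the span of the other rows in $J'$. Choose a linear dependence among the rows of $(Y-N)_{J'}$ whose largest coefficient in absolute value is $1$, say at $l$. It shows that $h_l\le(r+1)\|N\|_{2\to\infty}$. Finally,

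$$h_j\operatorname{vol}(J)=\operatorname{vol}(J')=h_l\operatorname{vol}(J'\setminus\{l\})\le2h_l\operatorname{vol}(J).\qquad\square$$

**Lemma A.2.** *Let $c>0$ and $s\ge2r$, and take at most $2r$ points $x_l\ge c/\sqrt\gamma$. There is a polynomial $f$ of degree at most $s$ with $f(x_l)=1$ for all $l$ and $|f|\le\varepsilon_s$ on $[-c,c]$.*

*Proof.* Rescale so that $c=1$. Put $a=\gamma^{-1/2}$ and $\omega(x)=\prod_l(x_l-x)$. The ellipse in (F3) has rightmost point $\sqrt a$, so $|1/\omega|\le\prod_l(x_l-\sqrt a)^{-1}$ inside it. Let $g$ be the Chebyshev truncation of $1/\omega$ of degree $s-2r$, and set $f=1-\omega g$. Then $f(x_l)=1$, and on $[-1,1]$,

$$|f|=|\omega|\,|1/\omega-g|\le\frac{2\rho^{\,2r-s}}{\rho-1}\prod_l\frac{x_l+1}{x_l-\sqrt a}.$$

Each factor in the product, and also $2/(\rho-1)$, is at most $\frac{a+1}{a-\sqrt a}\le\frac{4a}{a-1}\le\frac8\Delta$. $\square$

**Lemma A.3.** *Let $\widehat P=UU^\top$ in Algorithm 1. Every unit vector $e$ supported on $J$ satisfies $\|(P-\widehat P)e\|_2\le3\varepsilon_s$.*

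*Proof.* Let $\widehat A$ be the compression of $A$ to $\mathcal K$. Its eigenvalues are at least $-\beta$, and $f(\widehat A)e=f(A)e$ whenever $\deg f\le s$.

Apply Lemma A.2 with $c=\theta$ and the points $\lambda_1,\dots,\lambda_r$, which are at least $\alpha=\theta/\sqrt\gamma$. The resulting polynomial satisfies $\|f(A)e-Pe\|_2\le\varepsilon_s$ and $\|(I-\widehat P)f(\widehat A)e\|_2\le\varepsilon_s$. Thus $\|Pe-\widehat PPe\|_2\le2\varepsilon_s$.

Apply it again with $c=\beta$, using $\lambda_1,\dots,\lambda_r$ together with the Ritz values above $\theta=\beta/\sqrt\gamma$. For this polynomial,

$$\widehat Pe=\widehat Pf(\widehat A)e=\widehat Pf(A)e=\widehat PPe+\widehat Pf(A)P_\perp e.$$

Thus $\|\widehat Pe-\widehat PPe\|_2\le\varepsilon_s$. Add the two bounds. $\square$

The next two lemmas are variants of arguments in [7]. A *$K$-noisy product* with $S\in\mathbb R^{m\times m}$ takes a vector $x$ with $\|x\|_2^2=Km$ and returns $Sx+\xi$, with fresh noise $\xi\sim N(0,I)$.

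**Lemma A.4.** *Let $W$ be an $m\times m$ GOE matrix and put $\widetilde S=S+W/\sqrt{Km}$.*

*(a) For every algorithm making $k$ exact products, there is one making $k$ $K$-noisy products whose output on any symmetric $S$ has the same law as the output of the first on $\widetilde S$.*

*(b) Let $K=900/\gamma^2$. Suppose $S$ has an eigenpair $(1,u)$ and all its other eigenvalues lie in $[-\gamma/2,\gamma/2]$. With probability at least $1-2e^{-m/4}$, the matrix $\frac{10}9\widetilde S$ lies in $\mathcal M_{m,1}(\gamma)$ and its leading eigenvector $v$ satisfies $\sin\angle(u,v)\le\frac14$.*

*Proof.* (a) We may assume that the exact queries $w_1,w_2,\dots$ are orthonormal. Let $\Pi$ project onto the complement of $w_1,\dots,w_{t-1}$. By symmetry, earlier answers determine $(I-\Pi)\widetilde Sw_t$.

Given those answers, $\Pi W\Pi$ is GOE on the range of $\Pi$. This follows by induction, since the GOE is orthogonally invariant and its first column is independent of the complementary principal block. Hence $\Pi Ww_t$ is conditionally $N(0,\Pi+w_tw_t^\top)$. Let $y$ be the noisy answer to $\sqrt{Km}\,w_t$, and let $g\sim N(0,1)$ be independent. Then $(\Pi y+gw_t)/\sqrt{Km}$ has the conditional law of $\Pi\widetilde Sw_t$.

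(b) By (F1), $\|\widetilde S-S\|_2\le\gamma/10$ with the stated probability. Weyl's inequality gives $\lambda:=\lambda_1(\widetilde S)\ge0.9$ and bounds the other eigenvalues by $0.6\gamma$ in absolute value. Projecting $(\lambda I-S)v=(\widetilde S-S)v$ onto $u^\perp$ gives $\sin\angle(u,v)\le0.1/0.4$. $\square$

**Lemma A.5.** *(a) Let $u$ be uniform on $\{\pm m^{-1/2}\}^m$. Any unit vector $w$ computed from $k$ $K$-noisy products with $uu^\top$ satisfies*

$$\mathbb E\,m\langle u,w\rangle^2\le2(1+2K)^k.\tag{5}$$

*(b) Suppose that, on each matrix in $\mathcal M_{m,1}(\gamma)$, an algorithm uses $k$ exact products and returns a unit vector $w$ with $|\langle w,v\rangle|\ge\frac34$ with probability at least $\frac23$. Then $(43/\gamma)^{2k}\ge m/16$.*

*Proof.* (a) Fix the internal randomness, and let $H_t$ be the mutual information between $u$ and the first $t$ answers. Let $w$ be a unit vector computed from these answers. For an independent copy $u'$ of $u$, the variable $\sqrt m\langle u',w\rangle$ is $1$-subgaussian. The Donsker–Varadhan inequality therefore gives

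$$\tfrac14\mathbb E\,m\langle u,w\rangle^2\le H_t+\log\mathbb Ee^{m\langle u',w\rangle^2/4}\le H_t+\tfrac12.$$

Comparing the next answer with pure noise, and applying this bound to the normalized next query, yields

$$H_{t+1}-H_t\le\tfrac12\mathbb E\langle u,x_{t+1}\rangle^2\le2K(H_t+\tfrac12).$$

Thus $H_k+\frac12\le\frac12(1+2K)^k$, which gives (5).

(b) We may assume $m>16$. Apply Lemma A.4 with $S=uu^\top$ and $K=900/\gamma^2$. With probability at least $\frac12$, we have $|\langle u,w\rangle|\ge\cos(\arccos\frac34+\arcsin\frac14)\ge\frac12$. Now (5) gives $m/8\le2(1+2K)^k\le2(43/\gamma)^{2k}$. $\square$

## B Omitted proofs

### B.1 Proof of Proposition 1

Write $Y=VH+N$, where $H=V^\top Y$ and $N=P_\perp Y$. Then

$$(V-MV_J)H=(Y-MY_J)-N+MN_J.$$

By Lemma A.1, each row on the right has norm at most $(2(r+1)+1+2r)\|N\|_{2\to\infty}$. Since $\|w^\top H\|_2\ge\sigma_r(H)\|w\|_2$ for all $w$,

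$$\|V-MV_J\|_{2\to\infty}\le(4r+3)\tau.\tag{6}$$

Let $\|\cdot\|_*$ be the nuclear norm. Since $\|U^\top V\|_2\le1$,

$$\begin{aligned}\min_O\|U_J-V_JO\|_F^2&=\|U_J\|_F^2+\|V_J\|_F^2-2\|V_J^\top U_J\|_*\\&\le\|U_J\|_F^2+\|V_J\|_F^2-2\operatorname{tr}(U^\top VV_J^\top U_J)\\&=\|UU_J^\top-VV_J^\top\|_F^2\ \le\ 9r\varepsilon_s^2.\end{aligned}$$

The last step is Lemma A.3, because the columns of $UU_J^\top-VV_J^\top$ are $(\widehat P-P)e_j$ for $j\in J$. For the minimizing $O$, write

$$Z-VO=M(U_J-V_JO)+(MV_J-V)O.$$

Now (6) and $\|M\|_{2\to\infty}\le2\sqrt r$ give (3). $\square$

### B.2 Proof of Corollary 1

Row $j$ of $P_\perp Y$ is a standard Gaussian vector in $\mathbb R^b$ multiplied by $\|p(A)P_\perp e_j\|_2$. By (F1) and a union bound, with probability at least $1-\delta/2$,

$$\|P_\perp Y\|_{2\to\infty}\le(\sqrt b+u)\max_{l>r}|p(\lambda_l)|.$$

Also $V^\top Y=p(\Lambda)G$ with $G$ standard Gaussian, so $\tau\le\gamma_p(\sqrt b+u)/\sigma_r(G)$.

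If $b=r$, (F2) gives $\sigma_r(G)\ge\delta/(5\sqrt r)$ with probability at least $1-\delta/2$. In the second case, $u\le\sqrt b/2$, and (F1) gives $\sigma_r(G)\ge\sqrt b/2$ with at least that probability. $\square$

### B.3 Proof of Proposition 2

**The accuracy term.** Let $m=\min\{n,\lfloor1/(16\eta^2)\rfloor\}$. For $A\in\mathcal M_{m,1}(\gamma)$, run the algorithm on $A\oplus0$. On success, the first $m$ entries of its output are within Euclidean distance $\frac14$ of $\pm v$. After normalizing them, Lemma A.5(b) gives

$$(43/\gamma)^{2k}\ge m/16\ge\min\{n,\eta^{-2}\}/512.$$

**The dimension term.** Put

$$L=\log n,\qquad\ell=12\log L,\qquad d=\lceil16/\gamma^2\rceil,\qquad K=900/\gamma^2.$$

We show that, for $n$ above an absolute constant, no algorithm is $\frac14$-accurate if

$$(4d)^k\ell\le L/2.\tag{7}$$

This suffices, because $4d\le(43/\gamma)^2$ and bounded $n$ can be absorbed into $c$. The case $k=0$ is trivial. For $k\ge1$, (7) implies $k\le\log L$, $2d^k\le L$ and $K\le L$. All estimates below are uniform in $\gamma$.

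**The instance.** Call the ball of radius $k$ about a root in the infinite $d$-regular tree a *tree*. Its ball of radius $j$ about the root has at most $2d^j$ vertices, so a tree has at most $L$ vertices. Divide $n$ *positions* into one special position $*$, as many disjoint trees as possible, and a remainder. There are at least $n/(2L)$ trees.

Let the symmetric matrix $S_0$ have entry $1/d$ on each tree edge, entry $1$ at $(*,*)$, and zeros elsewhere. Each tree block has norm at most $2\sqrt{d-1}/d\le\gamma/2$. Label the positions by a uniformly random bijection $\pi$ onto $[n]$. Let $S_\pi$ be the relabeled matrix, and put $i=\pi(*)$.

On the event in Lemma A.4(b), $|v_i|\ge\sqrt{15}/4$ and $|v_j|\le\frac14$ for $j\ne i$. Any output within $\frac14$ of $\pm v$ in every entry therefore has its largest absolute entry at $i$. By Lemma A.4(a) and averaging over internal randomness, it is enough to consider a deterministic algorithm that observes

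$$y_t=S_\pi x_t+\xi_t,\qquad\|x_t\|_2^2=Kn\le Ln,\qquad t=1,\dots,k,$$

and to show that it guesses $i$ with probability $o(1)$.

**Classes and switching.** Partition $\mathbb R$ into half-open *cells* of length $L^{-2}$. Labels $j,j'$ are in the same *class at time $t$* if, for every $s\le t$, the entries $x_s(j),x_s(j')$ share a cell and the entries $y_s(j),y_s(j')$ share a cell. The transcript determines these classes.

Given the transcript at time $t$, the posterior weight of a labeling is

$$w(\pi)\propto\exp\Big(-\frac12\sum_{s\le t}\|y_s\circ\pi-S_0(x_s\circ\pi)\|_2^2\Big).$$

Call $\pi$ *regular* if all entries of these residuals are at most $2\sqrt L$ in absolute value. The residuals of the true labeling are the noise vectors. It is therefore regular at all times, except with probability at most $2k/n$.

Suppose $\pi$ is regular, $\pi'$ differs from it in at most $2L$ positions, and $\pi(p),\pi'(p)$ are in the same class for every position $p$. The absolute column sums of $S_0$ are at most one, so each residual changes by at most $4/L$ in $\ell_1$. The exponent changes by at most $k(8/\sqrt L+8/L^2)\le\log2$. Hence

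$$w(\pi')\ge w(\pi)/2.\tag{8}$$

In particular, let $j$ belong to a class $\mathcal C$. Transposing $j$ with each member of $\mathcal C$ and summing (8) gives

$$\Pr(\pi\text{ regular},\ i=j\mid\text{transcript})\le\frac2{|\mathcal C|}\Pr(i\in\mathcal C\mid\text{transcript}).\tag{9}$$

It remains to show that the class of $i$ stays large.

**The induction.** Let $\mathcal C_t$ be the class of $i$ at time $t$. For $t\le h\le k$, let $a_{t,h}$ count the trees whose ball of radius $h-t$ has all its labels in $\mathcal C_t$. Define the event

$$E_t:\qquad a_{t,h}\ge n\exp(-4^td^h\ell)\quad\text{for all }t\le h\le k.$$

The event $E_0$ always holds. On $E_t$, (7) gives

$$|\mathcal C_t|\ge a_{t,t}\ge n\exp(-4^td^t\ell)\ge\sqrt n.\tag{10}$$

For $t<k$, we prove that

$$\Pr(\pi\text{ regular at time }t,\ E_t\text{ holds},\ E_{t+1}\text{ fails})=O(k/L).\tag{11}$$

Fix the transcript at time $t$, which determines $x=x_{t+1}$. For a class $\mathcal C$, set $q(\mathcal C)=L^{-5}\sqrt{|\mathcal C|/n}$.

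*Step 1: the hidden coordinate receives a common query value.* Call $j\in\mathcal C$ *common* if at least $q(\mathcal C)|\mathcal C|$ members of $\mathcal C$ have their $x$-value in the cell of $x(j)$.

Let $B=L\sqrt{n/|\mathcal C|}$. Since $\|x\|_2^2\le Ln$, at most $|\mathcal C|/L$ labels have $|x(j)|>B$. At most $4BL^2$ cells meet $[-B,B]$, and they contain at most $4BL^2q(\mathcal C)|\mathcal C|\le|\mathcal C|/L$ uncommon members of $\mathcal C$. By (9), the probability that $\pi$ is regular and $i$ is uncommon is at most $4/L$.

*Step 2: many whole balls receive that value.* Condition also on $i$ and on the set of positions $\pi^{-1}(\mathcal C_t)$. These determine all the counts $a_{t,h}$ and the trees they count. Suppose $E_t$ holds and $i$ is common.

Fix $h>t$ and abbreviate $\mathcal C=\mathcal C_t$, $q=q(\mathcal C)$ and $a=a_{t,h}$. Let $D\le2d^{h-t}$ be the size of a ball of radius $h-t$, and put $X_0=a(q/2)^D/L$. By $E_t$, (10) and (7),

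$$\begin{aligned}\tfrac12X_0L^{-5D}&\ge a\Big(L^{-12}\sqrt{|\mathcal C|/n}\Big)^D\\&\ge n\exp\Big(-4^td^h\ell-2d^{h-t}\big(\ell+\tfrac124^td^t\ell\big)\Big)\\&\ge n\exp(-4^{t+1}d^h\ell)\ \ge\ \sqrt n.\end{aligned}\tag{12}$$

Let $F$ be the set of labels in $\mathcal C\setminus\{i\}$ whose $x$-value is in the cell of $x(i)$. Call one of the $a$ counted trees *full* if its ball of radius $h-t$ is labeled entirely from $F$. Let $X(\pi)$ be the number of full trees. Call $\pi$ *bad* if it is regular and $X(\pi)<X_0$.

Given a bad $\pi$, choose one of the $a$ trees, with ball positions $p_1,\dots,p_D$ in a fixed order, and choose distinct labels $j_1,\dots,j_D\in F$. We have $|F|\ge q|\mathcal C|-1$ and $q|\mathcal C|\ge L^{-5}n^{1/4}\ge2D$. There are therefore at least $a(q|\mathcal C|/2)^D$ choices.

For $l=1,\dots,D$ in turn, record the label now at $p_l$ and transpose it with $j_l$. The resulting labeling $\pi'$ has the following properties.

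- It respects the conditioning and satisfies (8), since at most $2D\le2L$ labels moved, all in $\mathcal C\setminus\{i\}$.
- The chosen tree is full, since $\pi'(p_l)=j_l$ for every $l$.
- No other tree has become full. Indeed, a position outside the chosen ball changes its label only if its original label was in $F$. Thus $X(\pi')\le X_0+1$.

The labeling $\pi'$, the chosen tree and the $D$ recorded labels determine $\pi$ and $j_1,\dots,j_D$, by undoing the transpositions in reverse order. Each $\pi'$ therefore arises at most $(X_0+1)|\mathcal C|^D$ times. Summing (8) over all bad labelings and all choices gives, under our conditioning,

$$\Pr(\text{bad})\le\frac{2(X_0+1)|\mathcal C|^D}{a(q|\mathcal C|/2)^D}\le\frac4L,$$

where $X_0\ge1$ follows from (12).

*Step 3: many smaller balls return the same answer.* Condition now on $\pi$, with $X(\pi)\ge X_0$, and on $\xi_{t+1}(i)$. Except with probability $2/L$, we have $|\xi_{t+1}(i)|\le R:=\sqrt{2\log L}$.

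Let $j$ label a position within distance $h-t-1$ of the root of a full tree. This position has exactly $d$ neighbors, all labeled from $F$. Thus $(S_\pi x)(j)$ is an average of numbers in the cell of $x(i)$.

Since $y_{t+1}(i)=x(i)+\xi_{t+1}(i)$, the whole cell of $y_{t+1}(i)$ lies within $R+1$ of $(S_\pi x)(j)$. So $y_{t+1}(j)$ falls in that cell with probability at least

$$L^{-2}(2\pi)^{-1/2}e^{-(R+1)^2/2}\ge L^{-5},$$

where $(2\pi)^{-1/2}$ is the Gaussian normalizing constant. These events are independent over $j$, and each one puts $j$ in $\mathcal C_{t+1}$.

Every full tree therefore contributes to $a_{t+1,h}$ independently with probability at least $L^{-5D}$. By Chebyshev's inequality and (12),

$$a_{t+1,h}\ge\tfrac12X_0L^{-5D}\ge n\exp(-4^{t+1}d^h\ell),$$

except with probability at most $2/\sqrt n$. A union bound over $h$ and the three steps proves (11).

**Conclusion.** The guess is a function of the final transcript. By (9) and (10), the probability that it is correct while $\pi$ is regular and $E_k$ holds is at most $2/\sqrt n$. The total success probability is thus at most

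$$\frac2{\sqrt n}+\frac{2k}n+O\Big(\frac{k^2}L\Big)=o(1).\qquad\square$$

### B.4 Proof of Corollary 3

The upper bound is Corollary 2. For the lower bound, run a rank-$r$ algorithm on $A\oplus I_{r-1}$, where $A\in\mathcal M_{n-r+1,1}(\gamma)$. On success, the first $n-r+1$ rows $Z'$ of its output satisfy $\|Z'-vo^\top\|_{2\to\infty}\le\eta$ for some unit vector $o$.

Choose a vector $z$ and a unit vector $o'$ minimizing $\|Z'-zo'^\top\|_{2\to\infty}$. After possibly changing both signs, $\langle o,o'\rangle\ge0$. For every $j$,

$$4\eta^2\ge\|v_jo-z_jo'\|_2^2\ge\tfrac12(v_j-z_j)^2.$$

Returning $z$ is therefore $3\eta$-accurate, and Proposition 2 applies. Finally, $\min\{n,\eta^{-2}\}\ge1/\eta$ in the stated range. $\square$

### B.5 Proof of Proposition 3

(1) On matrices with $v=e_1$, success implies $|\langle Z,v\rangle|\ge\frac34$. Basis independence extends this guarantee to all of $\mathcal M_{n,1}(\gamma)$. Now apply Lemma A.5(b).

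(2) We reduce to detecting a spike, and truncate the likelihood ratio as in [7]. Let $m=n-1$ and $K=900/\gamma^4$, and consider

$$A=[\gamma/2]\oplus\big(S+W/\sqrt{Km}\big),$$

where either $S=0$, or $S=uu^\top$ with $u$ as in Lemma A.5. With probability $1-o(1)$, the noise has norm at most $\gamma^2/10$, and then $A$ is in the stated class in both cases. The first entry of its leading eigenvector is $\pm1$ in the first case and $0$ in the second. An accurate algorithm thus distinguishes the cases with advantage $\frac13-o(1)$. By Lemma A.4(a), so does an algorithm making $k$ noisy products with $S$.

Suppose $(1+2K)^k\le m^{1/8}$. Modify the second case by returning pure noise whenever $\langle u,x_t\rangle^2>Km^{1/4}$. By (5) and Markov's inequality, this changes the law of the transcript by at most $2km^{-1/8}=o(1)$ in total variation.

Let $\mathcal L_u$ be the likelihood ratio of the modified model given $u$, relative to $S=0$. For two spikes $u,u'$, the conditional means of any one answer have inner product at most $Km^{1/4}|\langle u,u'\rangle|$. Integrating out the answers in reverse order gives

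$$\mathbb E_0[\mathcal L_u\mathcal L_{u'}]\le\exp\big(kKm^{1/4}|\langle u,u'\rangle|\big)\le\exp\big(m^{3/8}|\langle u,u'\rangle|\big).$$

For independent $u,u'$, the variable $\sqrt m\langle u,u'\rangle$ is $1$-subgaussian, so the right side has mean $1+o(1)$. The $\chi^2$ divergence of the modified model from the model $S=0$ therefore tends to zero. This contradicts the distinguishing advantage, so $k=\Omega(\log n)$. $\square$

## C Miscellanea

### C.1 Condition (1) cannot be deleted from (2)

Let $n\ge4$ be even, $v=\mathbf 1/\sqrt n$ and $f=(e_1-e_2)/\sqrt2$. Choose $w\in\{\pm n^{-1/2}\}^n$ with zero sum and $w_1=w_2$, so that $v,w,f$ are orthonormal. Take

$$A=vv^\top+\tfrac\gamma2(w+f)(w+f)^\top,\qquad Q_0=(v+w)/\sqrt2.$$

Here $\mu=1$, $d_0=1/\sqrt2$ and $\operatorname{dist}_{2\to\infty}(Q_0,v)\le n^{-1/2}$. The right side of (2) is therefore $O((1+C)\gamma^t/\sqrt n)$.

For $t\ge1$, however, $Q_t$ is the normalization of $v+\gamma^t(w+f)/2$. Its first two entries differ by at least $\gamma^t/\sqrt3$, while those of $v$ agree. The error is at least $\gamma^t/4$, so (2) can hold only with $C=\Omega(\sqrt n)$.

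### C.2 Orthonormal output

Replacing $Z$ by a nearest matrix with orthonormal columns, in the $\ell_{2\to\infty}$ norm, at most doubles the error and uses no products. When $n\ge4r^2$ and $\varepsilon:=\varepsilon_s<\frac19$, there is also an explicit construction.

Let $E$ have columns $e_j$ for $j\in J$. Let $U_1$ hold the left singular vectors of $\widehat PE$ with singular value above $\sqrt\varepsilon$. Lemma A.3 gives $\|P_\perp U_1\|_2\le3\sqrt\varepsilon<1$. Let $V_1$ be the polar factor of $PU_1$, and complete it to an orthonormal basis $[V_1,V_2]$ of the range of $V$. Then

$$\|U_1-V_1\|_2\le3\sqrt{2\varepsilon},\qquad U_1^\top V_2=0,\qquad\|(V_2)_J\|_2=\|(PE)^\top V_2\|_2\le3\varepsilon+\sqrt\varepsilon\le2\sqrt\varepsilon.$$

By (6), $\|V_2\|_{2\to\infty}\le\zeta:=(4r+3)\tau+4\sqrt{r\varepsilon}$. If $V_2$ has any columns, this forces $\zeta\ge n^{-1/2}$.

For each missing column, take a separate block of $\lfloor n/r\rfloor$ coordinates. Choose a vertex of the polytope of vectors in $[-1,1]^n$ that are supported on this block and orthogonal to $U_1$. All but at most $r-1$ of its entries on the block are $\pm1$. After normalization, these vectors form a matrix $U_2$ with $\|U_2\|_{2\to\infty}\le2\sqrt{r/n}\le2\sqrt r\,\zeta$. The matrix $Q=[U_1,U_2]$ has orthonormal columns, and

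$$\operatorname{dist}_{2\to\infty}(Q,V)\le3\sqrt{2\varepsilon}+(1+2\sqrt r)\,\zeta=O\big(r^{3/2}(\tau+\sqrt{\varepsilon_s})\big).$$

The counts in Corollary 2 therefore hold for $Q$ as well.
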